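\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Question}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title{Anytime Rates of Gradient Descent with a H\"older Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kornowski and Shamir showed that a long gradient step can cause a large error, and asked for the best rate that one stepsize sequence can guarantee at every stopping time. For smooth convex objectives the optimal exponent is now known to be $1.119\ldots$. We determine it for objectives with a $\nu$-H\"older Hessian, for every $\nu\in[0,1]$, where $\nu=0$ is the original question. For $\nu>0$ there are two answers. With a Lipschitz Hessian, the exponent is $1.370\ldots$ if the stepsizes may depend on the normalized Lipschitz constant, and $1.166\ldots$ if they may not. A sequence that beats the smaller exponent for one value of the constant has unbounded error for another.
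\end{abstract}

\section{Introduction}

Let $f:\mathbb R^d\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and minimum $f^*=f(x^*)$. We study gradient descent (GD), $x_{t+1}=x_t-\eta_t\nabla f(x_t)$, with stepsizes $\eta_t\ge0$ fixed in advance, and write $S_T=\sum_{t<T}\eta_t$.

Constant stepsizes give an error of order $1/T$. Occasional long steps do better \cite{GSW23,AP}: at the times $T=2^n-1$, the silver schedule attains the rate $T^{-p}$, where $p=\log_2(1+\sqrt2)\approx1.2716$. Kornowski and Shamir \cite{KS} showed that this gain can be lost at other times. Whenever $\eta_T\ge2/L$ and $S_T\ge1/L$, their main theorem gives a univariate $f$ with
\begin{equation}\label{eq:KS}
f(x_{T+1})-f^*\ge\tfrac1{32}L\norm{x_0-x^*}^2(\eta_T/S_T)^2 .
\end{equation}
They asked for the best \emph{anytime} rate, meaning a rate that one sequence satisfies for all $T$.

The optimal exponent is now known. Zhang, Lee, Du and Chen \cite{ZLDC} attained $2p/(1+p)\approx1.1195$. Tsai et al.\ \cite{TFZH} showed that it cannot exceed $4/3$, and, building on \cite{MC,JCY}, Ye and Liu \cite{YL} showed that it cannot exceed $2p/(1+p)$. Even for a known horizon, the rate $T^{-p}$ is optimal up to a constant \cite{JH}.

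These lower bounds use objectives whose curvature jumps. Many objectives, such as the logistic loss, instead satisfy
\begin{equation}\label{eq:holder}
\norm{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}^\nu\qquad\text{for all }x,y,
\end{equation}
with $\nu>0$. For $\nu=0$ and $M=L$, every twice differentiable $L$-smooth convex function satisfies \eqref{eq:holder}. The following question therefore extends that of \cite{KS}.

\begin{question}
For $\nu\in[0,1]$, what is the best anytime rate of GD under \eqref{eq:holder}? Can it be attained by stepsizes that do not depend on $M$?
\end{question}

\paragraph{Normalization.}
Fix $\nu\in[0,1]$ and a stepsize sequence. Let $\R_T(M)$ be the supremum of $f(x_T)-f^*$ over all dimensions, all convex $1$-smooth $C^2$ functions satisfying \eqref{eq:holder}, and all $x_0$ with $\norm{x_0-x^*}\le1$. For general $L$ and $\norm{x_0-x^*}\le R$, the stepsizes $\eta_t/L$ have worst-case error $LR^2\R_T(MR^\nu/L)$. The symbol $\lesssim$ hides constants that may depend on $\nu$, $M$ and other fixed parameters, but never on the time or the dimension.

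\section{Results}

We begin with the form that \eqref{eq:KS} takes under \eqref{eq:holder}.

\begin{theorem}\label{thm:over}
For every $M>0$ there is $C$ such that $\eta_T\ge C(1+S_T)^{\nu/(1+\nu)}$ implies $\R_{T+1}(M)\gtrsim\min\{1,\eta_T/S_T\}^{2+\nu}$, already in dimension one.
\end{theorem}

This is a simple adaptation of \cite{KS}. The schedules constructed below show that the power $2+\nu$ cannot be lowered. To state their rates, associate with a number $\gamma\ge0$ the exponents
\[
\alpha=\tfrac12+\gamma,\qquad\beta=\tfrac12+(1+\nu)\gamma,
\]
and let $\gamma_\nu$ be the largest $\gamma$ for which
\begin{equation}\label{eq:gamma}
a^\alpha+b^\beta\ge1\qquad\text{for all }a,b\ge0\text{ with }a+b+ab=1 .
\end{equation}
Define
\[
q_\nu=\frac{4+2\nu}{3+\nu+2\gamma_\nu},\qquad \bar q_\nu=\frac{(2+\nu)p}{1+\nu+p}.
\]
Our first main result identifies $q_\nu$ as the optimal anytime exponent when $M$ is known.

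\begin{theorem}\label{thm:known}
Let $\nu\in[0,1]$ and $M>0$.
\begin{enumerate}
\item[(i)] For every $q<q_\nu$, some positive sequence satisfies $\R_T(M)\lesssim T^{-q}$ for all $T\ge1$.
\item[(ii)] No nonnegative sequence satisfies such a bound with $q>q_\nu$.
\end{enumerate}
\end{theorem}

The second identifies $\bar q_\nu$ as the optimal exponent when the stepsizes use neither $M$ nor the initial distance.

\begin{theorem}\label{thm:unknown}
Let $\nu\in[0,1]$.
\begin{enumerate}
\item[(i)] For every $q<\bar q_\nu$, a single positive sequence satisfies $\R_T(M)\lesssim T^{-q}$ for all $T\ge1$ and every $M>0$.
\item[(ii)] Suppose a nonnegative sequence satisfies $\R_T(M)\lesssim T^{-q}$ for all $T\ge1$, for some $M>0$ and $q>\bar q_\nu$. Then $\limsup_{T\to\infty}\R_T(M')=\infty$ for some finite $M'$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:gamma} below gives $q_0=\bar q_0=2p/(1+p)$, which recovers the exponent of \cite{ZLDC,YL}. It also gives $q_\nu>\bar q_\nu>q_0$ for every $\nu>0$. For $\nu=1$, the point $(a,b)=(3/5,1/4)$ shows that $\gamma_1<0.1895$, and numerically $q_1\approx1.3708$. Hence:

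\begin{corollary}
With a Lipschitz Hessian, GD attains the anytime rate $T^{-1.37}$ when $M$ is known, and $T^{-1.166}$ when it is not. Every nonnegative sequence with the first guarantee has unbounded worst-case error for some larger $M$.
\end{corollary}

The first rate holds at every iterate and is faster than any schedule can guarantee for general smooth convex objectives, even at a known horizon. Our theorems determine exponents and leave subpolynomial factors open. The lower bounds in Theorems~\ref{thm:known} and~\ref{thm:unknown} use dimensions that grow with $T$.

\paragraph{Relation to earlier techniques.}
The upper bounds concatenate blocks of growing size, as in \cite{ZLDC}. Our proximal runs and the rule for joining them are variants of the composable schedules of \cite{GSW25,ZJ}. Chebyshev stepsizes go back to Young \cite{Young}; stable orderings are studied in \cite{AGZ}, and \cite{LZZ} uses them for nonconvex objectives. The lower bounds use a chain of two-variable functions from \cite{JCY}, together with the idea from \cite{YL} of bending a trajectory that is constructed backward. Counting long steps by testing on quadratics follows \cite{TFZH}.

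\section{Proofs}

We first record the facts needed about $\gamma_\nu$.

\begin{lemma}\label{lem:gamma}
We have $0<\gamma_\nu\le\gamma_0=1/p-1/2$, and $\beta<1$ whenever $0<\gamma\le\gamma_\nu$.
\end{lemma}

\begin{proof}
Let $\alpha=1/p$, $b=(1-a)/(1+a)$ and $G(a)=a^\alpha+b^\alpha$. The derivative $G'$ has the sign of $(\alpha-1)\log\frac a{1-a}+(\alpha+1)\log(1+a)-\log2$. The derivative of this expression vanishes at most twice, so $G$ has at most three critical points in $(0,1)$. Now $G=1$ at $0$, $\sqrt2-1$ and $1$, and the middle point is critical. By Rolle's theorem $G\ne1$ elsewhere. Since $G>1$ near both endpoints, $G\ge1$. Larger exponents fail at $\sqrt2-1$, which identifies $\gamma_0$. Monotonicity gives $\gamma_0/(1+\nu)\le\gamma_\nu\le\gamma_0$. Finally, for any $\alpha>1/2$, the expansion $a^\alpha=1-2\alpha b+O(b^2)$ shows that \eqref{eq:gamma} forces $\beta<1$.
\end{proof}

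\subsection{Proof of Theorem~\ref{thm:over}}

Fix a convex $C^\infty$ function $\psi$ with $\psi(x)=0$ for $x\le-1$ and $\psi(x)=x$ for $x\ge1$. The second derivative of $\lambda X^2\psi(\pm2x/X-1)$ is $O(\lambda)$ and has H\"older constant $O(\lambda X^{-\nu})$. Let $X=\eta_T/(2S_T+\eta_T)$ and
\[
f(x)=\frac{X^2}{\eta_T}\psi\Big(\frac{2x}X-1\Big)+cX^{2+\nu}\psi\Big(-\frac{2x}X-1\Big).
\]
Take $c$ small, and then $C$ so large that the hypothesis gives $1/\eta_T\le cX^\nu$. Then $f$ is in the class and $f^*=f(0)=0$. Its slope on $[X,\infty)$ is $2X/\eta_T$, so from $x_0=1$ we get $x_T=X$ and $x_{T+1}=-X$. Since $f(-X)=cX^{2+\nu}$, the theorem follows. \qed

\subsection{Proof of Theorems~\ref{thm:known}(i) and~\ref{thm:unknown}(i)}

The schedule is a sequence of binary trees. Each internal node contributes one long step. Each leaf is a run so short that the Hessian is almost constant along it.

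\paragraph{Proximal runs.}
The \emph{mass} of a run is the sum of its stepsizes. Define
\begin{gather*}
E_s(x,y)=s^{-2}\inf_z\big\{\norm{x-z}^2-\norm{y-z}^2-2s(f(y)-f(z))\big\},\\
\Psi_s(x)^2=\sup_{0<c\le s,\ y}c^2E_c(x,y),\qquad D(z,v)=\sup_y\{f(z)+\ip{v,y-z}-f(y)\}.
\end{gather*}
A run of mass $s$ from $x$ to $y$ is \emph{proximal} if $E_s(x,y)\ge\norm{\nabla f(y)}^2$.

\begin{lemma}\label{lem:prox}
Let $f$ be convex and $1$-smooth.
\begin{enumerate}
\item[(a)] $E_s(x,y)\le\norm{x-z}^2/s^2+2D(z,v)/s+\norm v^2$ for all $z,v$. In particular, $E_s(x,y)\le\norm{\nabla f(x)}^2$ and $\Psi_s(x)\le s\norm{\nabla f(x)}$.
\item[(b)] $E_{s+s'}(x,w)\ge\min\{E_s(x,y),E_{s'}(y,w)\}$. Concatenations of proximal runs are proximal, and so is a step of size at most $1$.
\item[(c)] If $\Psi_B(x)\le X$, there is $z$ with $\norm{x-z}=B\norm{\nabla f(z)}\le X$. Moreover, $\norm{y-z}\le3X$ whenever $E_s(x,y)\ge0$ for some $s\le B$.
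\item[(d)] Let $a,b>0$ with $a+b+ab=1$. Suppose a proximal run of mass $aB$ leads from $x$ to $y$, and let $x'=y-abB\nabla f(y)$. Then $\Psi_{bB}(x')\le b\Psi_B(x)$. Continuing from $x'$ with a proximal run of mass $bB$ gives a proximal run of mass $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $f(z)-f(y)\le D(z,v)+\ip{v,z-y}$ and complete the square.

(b) Averaging the choices $z=y$ and $z=w$ gives $f(y)-f(w)\ge s'E_{s'}(y,w)$. Adding the two definitions then gives
\[
(s+s')^2E_{s+s'}(x,w)\ge s^2E_s(x,y)+(s'^2+2ss')E_{s'}(y,w).
\]
For two proximal runs, $E_s(x,y)\ge\norm{\nabla f(y)}^2\ge E_{s'}(y,w)$ by (a). For one step of size $\eta\le1$, with gradients $g,g'$ at $x,y$, convexity gives $\eta E_\eta(x,y)\ge2(f(x)-f(y))-\eta\norm g^2$. Smoothness and convexity give $2(f(x)-f(y))\ge2\eta\ip{g,g'}+\norm{g-g'}^2\ge\eta(\norm g^2+\norm{g'}^2)$.

(c) Let $z$ minimize $f+\norm{\cdot-x}^2/(2B)$. Then $x-z=B\nabla f(z)$, and convexity gives $E_B(x,z)\ge\norm{\nabla f(z)}^2$. If $E_s(x,y)\ge0$, then $\norm{y-z}^2\le X^2+2X\norm{y-z}$.

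(d) Only convexity is used, so rescale $f$ to make $B=1$. Let $g=\nabla f(y)$ and $\mu=ab$. For any $w$ and $0<c\le b$, put $U=c^2E_c(x',w)$ and $\Delta=f(y)-f(w)\le\ip{g,y-w}$. Averaging $z=y$ and $z=w$ gives $U\le\mu^2\norm g^2+(c-\mu)\Delta$. Next, add the inequalities for the pairs $(x,y)$ and $(x',w)$ to
$\norm{y-z}^2-\norm{x'-z}^2\ge2\mu(f(y)-f(z))-\mu^2\norm g^2$. With $s=a+\mu+c\le1$, this gives
\[
s^2E_s(x,w)\ge U+(a^2-\mu^2)\norm g^2+2(a+\mu)\Delta=U+(b^{-2}-1)\big(\mu^2\norm g^2+(b-\mu)\Delta\big),
\]
where we used $(1-a)(1+b)=2b$. If $c=b$ or $\Delta\ge0$, the right side is at least $U/b^2$. This proves the second claim, and shows $U\le b^2\Psi_1(x)^2$ when $\Delta\ge0$. If $\Delta<0$, the choice $z=y$ gives $U\le\mu^2\norm g^2\le b^2a^2E_a(x,y)\le b^2\Psi_1(x)^2$.
\end{proof}

\paragraph{Two families of words.}
Fix $\eps>0$ and a large power of two $m$. Define palindromic lists of stepsizes $W_j$, of mass $s_j$, by $W_0=(1)$ and
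\[
W_{j+1}=W_jW_j\,(\ell_1s_j)\,W_jW_j\cdots(\ell_{m-1}s_j)\,W_jW_j .
\]
For \emph{silver words}, the $\ell_i$ are those obtained by joining $m$ copies of $W_jW_j$ in pairs, repeatedly, using Lemma~\ref{lem:prox}(d) with $a=b=\sqrt2-1$. These words are always proximal, and $s_{j+1}=2m^ps_j$. For \emph{Chebyshev words}, $\ell_i=\sin^{-2}(\pi i/m)$, so $s_{j+1}=(2m+\ell)s_j$ with $\ell=\sum_i\ell_i=(m^2-1)/3$.

For $\sigma>0$, the word $W(\sigma)$ is the first $W_j$ with $s_j\ge\sigma$, scaled down to mass $\sigma$. Scaling the steps amounts to scaling $f$, so silver words stay proximal. Since $W_j$ has at most $(3m)^j$ steps, for large $m$ the length of $W(\sigma)$ is $\lesssim(1+\sigma)^{1/p+\eps}$ in the silver case and $\lesssim(1+\sigma)^{1/2+\eps}$ in the Chebyshev case.

For a list $U$ let $P_U(\lambda)=\prod_{\eta\in U}(1-\eta\lambda)$. Both families satisfy
\begin{equation}\label{eq:poly}
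|P_{W(\sigma)}(\lambda)|\le(1+\sigma\lambda/2)^{-1}\qquad(0\le\lambda\le1).
\end{equation}
For silver words, apply proximality to $\lambda x^2/2$ with $z=0$. For Chebyshev words, $Q(u)=\prod_i(1-\ell_iu)$ satisfies $Q(\sin^2\theta)=(\sin m\theta/(m\sin\theta))^2$. Thus $0\le Q(u)\le e^{-\ell u}$ on $[0,4/m^2]$ and $0\le Q(u)\le1/(m^2u)$ on $[4/m^2,1]$, so $Q(u)\le1/(1+\ell u)$ on $[0,1]$. For $u\ge1$ we have $|Q(u)|\le(4u)^{m-1}/m^2\le(1+u)^{2m-2}/m^2$. In both ranges $(1+u)^{-2m}|Q(u)|\le1/(1+(2m+\ell)u)$. By induction $|P_{W_j}(\lambda)|\le1/(1+s_j\lambda)$, which gives \eqref{eq:poly}.

From now on $\Lambda=\log(2+B)$.

\begin{lemma}\label{lem:lin}
Let $(\eta_t)_{t<n}=W(\sigma_1)\cdots W(\sigma_k)$ have mass $s\le B$, and let $0\preceq H\preceq I$. Suppose $d_{t+1}=d_t-\eta_t(Hd_t+\zeta_t)$, with $\norm{\zeta_t}\le z_i$ during the $i$th word. Then
\begin{align}
\max_t\norm{d_t}+\textstyle\sum_t\eta_t\norm{Hd_t}&\lesssim\Lambda\big(\norm{d_0}+\textstyle\sum_i\sigma_iz_i\big),\label{eq:L1}\\
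\norm{Hd_n}&\lesssim\norm{d_0}/s+\Lambda\max_iz_i,\label{eq:L2}\\
\norm{H^{1/2}d_n}&\lesssim\Lambda\textstyle\sum_i\sigma_iz_i(\sigma_i+\dots+\sigma_k)^{-1/2}\quad\text{if }d_0=0.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
The term $\norm{d_0}/s$ comes from \eqref{eq:poly}. For the other terms, split the spectrum into its part below $1/B$ and $O(\Lambda)$ bands $[\lambda/2,\lambda]$ with $\lambda\le1$. It suffices to prove the bounds without $\Lambda$ on each spectral subspace. Below $1/B$ they are immediate, since every step is a contraction.

Fix a band, and let $[U]$ be the maximum of $|P_U|$ on it. For $U=(h_1,\dots,h_r)$ put
\[
\mathsf a=\sum_j\lambda h_j[h_1,\dots,h_{j-1}],\quad\mathsf b=\sum_i\lambda h_i[h_{i+1},\dots,h_r],\quad\mathsf c=\sum_{i<j}\lambda^2h_ih_j[h_{i+1},\dots,h_{j-1}].
\]
We claim that $W(\sigma)$ has $\mathsf a=\mathsf b\lesssim\min\{1,\lambda\sigma\}$ and $\mathsf c\lesssim\lambda\sigma$. By scaling, it suffices to consider $W_j$. Put $u_j=\lambda s_j$. Every bracket is at most $e^{u_j}$, which proves the claim up to and including the first $j$ with $u_j\ge1$. After that, each copy of $W_j$ in $W_{j+1}$ contributes a factor $O(1/u_j)$, and each new step a factor $O(u_j)$. Every new step has two copies on each side, so
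\[
\mathsf a_{j+1}\le\mathsf a_j+C(1+\mathsf a_j)/u_j,\qquad\mathsf c_{j+1}\le2m\,\mathsf c_j+C(1+\mathsf a_j)^2u_j,
\]
with $C$ depending on $m$. The ratio $u_{j+1}/u_j$ is a constant larger than $2m$. Hence $\mathsf a_j$ and $\mathsf c_j/u_j$ stay bounded, as claimed.

Let $\pi_i=(1+\lambda\sigma_i/4)^{-1}$. The $i$th word has bracket at most $\pi_i$ and $\mathsf a=\mathsf b\lesssim1-\pi_i$. By telescoping, every concatenation of words has $\mathsf a\lesssim1$. Now unroll the recursion. The contribution of $d_0$ to $\sum_t\eta_t\norm{Hd_t}$ is $\lesssim\norm{d_0}$, and that of the $\zeta_t$ in word $i$ is $\lesssim z_i(\mathsf c+\mathsf b)/\lambda\lesssim\sigma_iz_i$. Summing the increments of $d_t$ completes \eqref{eq:L1}. The contribution of word $i$ to $\norm{d_n}$ is
\[
\lesssim z_i\lambda^{-1}(1-\pi_i)\prod_{l>i}\pi_l=\tfrac14\sigma_iz_i\prod_{l\ge i}\pi_l .
\]
The first expression telescopes and gives \eqref{eq:L2}. The second gives \eqref{eq:L3}, since $\prod_{l\ge i}\pi_l\le(\lambda\sum_{l\ge i}\sigma_l)^{-1/2}$.
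\end{proof}

Since $d_t$ depends only on earlier $\zeta$'s, we may use \eqref{eq:L1} inside an induction on $t$.

\paragraph{The leaves.}
A leaf of mass $B$ will start at a point $x$ satisfying
\begin{equation}\label{eq:leaf}
\Psi_B(x)\le X,\qquad MBX^\nu\le c_0\Lambda^{-2},
\end{equation}
where $c_0$ is a small constant depending only on $m$. In the next two proofs, $z$ is the point from Lemma~\ref{lem:prox}(c) and $H=\nabla^2f(z)$. The first lemma controls every iterate of a leaf and prepares for the long step that follows it.

\begin{lemma}\label{lem:grad}
Assume \eqref{eq:leaf}. Run two concatenations of words, each of mass $B/2$, from $x$ to $y$. Then, for all iterates $x_t$ of the run,
\[
\norm{x_t-x}\lesssim\Lambda X,\qquad\norm{\nabla f(x_t)}\lesssim\Lambda\norm{\nabla f(x)},\qquad\norm{\nabla^2f(y)\nabla f(y)}\lesssim\Lambda^2X/B^2 .
\]
\end{lemma}

\begin{proof}
The vectors $d_t=x_t-z$ obey the recursion of Lemma~\ref{lem:lin} with $\norm{\zeta_t}\le X/B+M\norm{d_t}^{1+\nu}$. By induction, \eqref{eq:L1} and \eqref{eq:leaf} give $\norm{d_t}\lesssim\Lambda X$ and $\norm{\zeta_t}\le2X/B$. By \eqref{eq:L2}, the gradient after the first half has norm $\lesssim\Lambda X/B$.

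On the convex hull of the iterates, $\norm{\nabla^2f-H}\le\theta$ with $\theta\lesssim c_0/(\Lambda B)$. So the gradients $g_t$ also obey the recursion, with $\norm{\zeta_t}\le\theta\norm{g_t}$. For small $c_0$, \eqref{eq:L1} gives $\max_t\norm{g_t}\lesssim\Lambda\norm{g_0}$. The same argument gives $\norm{g_t}\lesssim\Lambda^2X/B$ on the second half. Applying \eqref{eq:L2} to that half proves the last bound.
\end{proof}

When $M$ is known, the leaves can be built from Chebyshev words. We need them to be exactly proximal, because additive errors would be amplified by the tree.

\begin{lemma}\label{lem:cheb}
For every $B>0$ there is a list of the form in Lemma~\ref{lem:grad}, with $\lesssim\Lambda^5(1+B)^{1/2+\eps}$ steps, whose run is proximal whenever \eqref{eq:leaf} holds.
\end{lemma}

\begin{proof}
Let $\delta=c_1\Lambda^{-3}$ with $c_1$ small; hidden constants in the error estimates below do not depend on $c_1$. Measure time by accumulated mass. A \emph{stage} of mass $s\ge2$ consists of a unit step, followed by Chebyshev words that start at the times $T_i=(1+\delta)^i<s$, $i\ge0$, and have masses $\sigma_i=\min\{\delta T_i,s-T_i\}$. The list consists of stages of masses $B/2,\dots,B/2^J$, followed by four equal steps of total mass $B/2^J$. Here $J\ge0$ is the least integer with $B/2^J<4$. This has the stated length.

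We show that a stage of mass $s$, from a point $x_0$ with $\norm{x_0-z}\le3X$ to a point $y$, satisfies
\begin{equation}\label{eq:stage}
E_s(x_0,y)\ge E_\sigma(y,w)\qquad\text{for all }w\text{ and all }\sigma\ge s/2 .
\end{equation}
The right side is nonnegative for some $w$, by the proof of Lemma~\ref{lem:prox}(c). So, by induction and Lemma~\ref{lem:prox}(b,c), every stage starts within $3X$ of $z$. By \eqref{eq:stage}, the values of $E$ are nonincreasing along the stages and the final run of four steps. That run is proximal, so Lemma~\ref{lem:prox}(b) then proves the lemma.

\emph{Step 1: gradient flow.} Let $\xi(1)=x_1$ and $\xi'=-g$, where $g(\tau)=\nabla f(\xi(\tau))$. Put $F=f\circ\xi$ and $\Gamma=\norm g^2=-F'$, which is nonincreasing. Let $u[\tau,\tau']$ be the mean of $g$ on $[\tau,\tau']$, abbreviated to $u$ in the next display. Then
\begin{equation}\label{eq:flow}
\begin{aligned}
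\norm{g(\tau)-u}^2&\le\Gamma(\tau)-\Gamma(\tau'),&\Gamma(\tau)-\norm u^2&\le2(\Gamma(\tau)-\Gamma(\tau')),\\
\norm{g(\tau)-g(\tau')}^2&\le6(\Gamma(\tau)-\Gamma(2\tau'-\tau)),\quad&D(\xi(\tau),u)&\le\tfrac{\tau'-\tau}2(\Gamma(\tau)-\norm u^2).
\end{aligned}
\end{equation}
Indeed, convexity gives $\int_\tau^{\tau'}\Gamma\le(\tau'-\tau)\ip{g(\tau),u}$, so the mean of $\norm{g-g(\tau)}^2$ on $[\tau,\tau']$ is at most $\Gamma(\tau)-\Gamma(\tau')$. This also bounds the variance of $g$, and gives the first row. The third inequality follows from the triangle inequality in $L^2[\tau',2\tau'-\tau]$. For the fourth, average $D(\xi(\tau),g(r))\le(r-\tau)\Gamma(\tau)-\frac12\frac d{dr}\norm{\xi(r)-\xi(\tau)}^2$ over $r$, using that $D$ is convex in its second argument.

Define
\[
\Omega_0=-\int_1^s\tau^2\Gamma'(\tau)\,d\tau,\qquad\Delta=\Gamma(s)-\Gamma(9s/8),\qquad\Omega=\Omega_0+s^2\Delta .
\]
The function $\mathcal L=\norm{\xi-z}^2+2\tau(F-f(z))+\tau^2\Gamma$ satisfies $\mathcal L'\le\tau^2\Gamma'$. The unit step is proximal, so $\mathcal L(1)\le9X^2$. Also $\mathcal L\ge\norm{\xi-z}^2-2X\norm{\xi-z}$ for $\tau\le B$. Hence $\norm{\xi-z}\le5X$ on this range, and $\Omega\le10X^2$.

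\emph{Step 2: GD follows the flow.} Let $\tau_t$ be the time of $x_t$, and $y=x_n$. For $t\ge1$ put $d_t=x_t-\xi(\tau_t)$ and $e_t=\nabla f(x_t)-g(\tau_t)$. Within distance $6X$ of $z$, we have $\norm{\nabla^2f-H}\le\theta:=6MX^\nu$. The recursion of Lemma~\ref{lem:lin} holds from $d_1=0$, with
\[
\zeta_t=(e_t-Hd_t)+(g(\tau_t)-u[\tau_t,\tau_{t+1}]).
\]
Let $\Delta_i$ be the decrease of $\Gamma$ during word $i$. While $\norm{d_t}\le X$, \eqref{eq:flow} gives $\norm{\zeta_t}\le\theta\norm{d_t}+\sqrt{\Delta_i}$ in that word. Moreover,
\[
\sum_iT_i^2\Delta_i\le\Omega,\qquad\sum_i\frac{\sigma_i^2}{T_i^2}\frac s{s-T_i}\le\delta\sum_i\Big(\frac{\sigma_i}{T_i}+\frac{\sigma_i}{s-T_i}\Big)\lesssim\delta\log(B/\delta).
\]
Apply \eqref{eq:L1}, \eqref{eq:L3} and Cauchy--Schwarz. The terms $\theta\norm{d_t}$ are absorbed because $\Lambda\theta B\le6c_0$. With $V^2=C\Lambda^2\delta\log(B/\delta)\,\Omega$ for a suitable constant $C$, we obtain
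\begin{equation}\label{eq:V}
\max_t\norm{d_t}+\sum_t\eta_t\norm{e_t}\le V,\qquad s\ip{d_n,(H+\theta I)d_n}+\Omega\sum_t(\eta_t/\tau_t)^2\le V^2 .
\end{equation}
By the choice of $c_1$, $V^2$ is an arbitrarily small multiple of $\Omega$. In particular $V\le X$, which justifies the assumption $\norm{d_t}\le X$ by induction.

\emph{Step 3: a lower bound on $E_s(x_0,y)$.} We compare GD with a slightly faster copy of the flow. Let $c=1/32$ and $\kappa=1+c$. For $\tau=\tau_t+r\in[\tau_t,\tau_{t+1})$ with $t\ge1$, put
\[
v=\nabla f(x_t),\quad x(\tau)=x_t-rv,\quad\varphi(\tau)=f(x_t)-r\norm v^2,\quad w=\xi(\kappa\tau),\quad v'=g(\kappa\tau).
\]
Direct differentiation gives
\[
\tfrac d{d\tau}\tfrac12\norm{x(\tau)-w}^2=c(\varphi(\tau)-F(\kappa\tau))-D(w,v)-\kappa D(x_t,v')+\kappa r\ip{v-v',v}.
\]
Let $\rho=\kappa\tau-\tau_t=c\tau_t+\kappa r$. The two values of $D$ are nonnegative, and their sum is $\ip{v-v',d_t+\rho u[\tau_t,\kappa\tau]}$. Since $\kappa r/\rho\le1$, the last three terms total at most
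\[
\kappa r\ip{v-v',\,v-u[\tau_t,\kappa\tau]-d_t/\rho}.
\]
We have $2\kappa\tau-\tau_t\le9s/8$ and $\Gamma(\tau_t)-\Gamma(9s/8)\le\Omega/\tau_t^2$. By \eqref{eq:flow} and \eqref{eq:V}, both vectors in this inner product have norm $\lesssim\norm{e_t}+\sqrt\Omega/\tau_t$, and the integral of the expression over $[1,s]$ is $O(V^2)$. Write $u=u[s,\kappa s]$, so that $y-\xi(\kappa s)=d_n+csu$. Since $\norm{x_1-\xi(\kappa)}^2\le c^2\Gamma(1)$, integration yields
\begin{equation}\label{eq:double}
2\int_1^s(\varphi(\tau)-F(\kappa\tau))\,d\tau\ge cs^2\norm u^2+2s\ip{u,d_n}-c\Gamma(1)-O(V^2).
\end{equation}

By convexity, $\norm{x_t-z'}^2-\norm{x_{t+1}-z'}^2\ge2\int_{\tau_t}^{\tau_{t+1}}(\varphi-f(z'))$ for every $z'$. Summing these and the inequality for the unit step gives
\[
s^2E_s(x_0,y)\ge2F(1)+\Gamma(1)+2\int_1^s\varphi-2sf(y).
\]
We also have $f(y)+f(\xi(s)-d_n)-2F(s)\le V^2/s$ by \eqref{eq:V}, and therefore $f(y)\le F(s)+\ip{u,d_n}+D(\xi(s),u)+V^2/s$. When these bounds are combined with \eqref{eq:double}, the terms $\ip{u,d_n}$ cancel. Using \eqref{eq:flow}, we get
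\[
s^2E_s(x_0,y)\ge Z+cs^2\Gamma(s)-4cs^2\Delta-O(V^2),
\]
where $Z=2(F(1)-F(s))+(1-c)\Gamma(1)+2\int_1^s(F(\kappa\tau)-F(s))\,d\tau$.

The quantity $Z$ is a linear functional of $\Gamma$, with value $(1-c)s^2$ on the constant function $1$. Apart from the atom at $1$, its density is $2+2(\tau/\kappa-1)_+\ge2(1-c)\tau$ on $[1,s]$, and is nonpositive beyond $s$. Applying it to $\Gamma-\Gamma(s)$ shows that $Z\ge(1-c)(s^2\Gamma(s)+\Omega_0)$. Hence
\[
s^2E_s(x_0,y)\ge s^2\Gamma(s)+(1-c)\Omega_0-s^2\Delta/8-O(V^2).
\]

\emph{Step 4: conclusion.} The vector $u'=u[s,5s/4]$ has $\norm{u'}^2\le\Gamma(s)-\Delta/2$ by Jensen's inequality. Use Lemma~\ref{lem:prox}(a) with the pair $(\xi(s),u')$, and then \eqref{eq:flow}. For $\sigma\ge s/2$ and any $w$,
\[
s^2E_\sigma(y,w)\le4V^2+\tfrac12s^2(\Gamma(s)+\norm{u'}^2)\le s^2\Gamma(s)-s^2\Delta/4+4V^2 .
\]
Thus $s^2(E_s(x_0,y)-E_\sigma(y,w))\ge\Omega/8-O(V^2)\ge0$, which is \eqref{eq:stage}.
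\end{proof}

\paragraph{The schedule.}
The two theorems use the same construction with different parameters.
\begin{itemize}
\item For Theorem~\ref{thm:known}(i), take $\gamma$ slightly above $\gamma_\nu$, and $a,b>0$ with $a+b+ab=1$ and $a^\alpha+b^\beta<1$. Leaves are the lists of Lemma~\ref{lem:cheb}, and $\vartheta_S=\min\{1,c_0/M\}/\log^2(2+S)$.
\item For Theorem~\ref{thm:unknown}(i), take $a=b=\sqrt2-1$ and set $\alpha=\beta=1/p$. Leaves are pairs of silver words $W(B/2)W(B/2)$, and $\vartheta_S=1/\log^3(2+S)$. Nothing here depends on $M$.
\end{itemize}
Start with a unit step. Whenever the mass so far is $S$, put $X_S=S^{-1/(2+\nu)}$ and append a tree with root $(SX_S,X_S)$. A node $(B,X)$ is a leaf of mass $B$ if $BX^\nu\le\vartheta_S$. Otherwise it consists of the node $(aB,X)$, a step $abB$, and the node $(bB,bX)$. The root is never a leaf.

We argue by induction that the run preceding each tree is proximal. The tree then starts at a point $\bar x$ with
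\[
\norm{\nabla f(\bar x)}\le1/S,\qquad f(\bar x)-f^*\le1/(2S).
\]
By Lemma~\ref{lem:prox}(a,d) and induction through the tree, each node $(B,X)$ starts at a point with $\Psi_B\le X$, and its run is proximal. At the leaves this uses Lemma~\ref{lem:cheb} in the first case and is automatic in the second. Lemma~\ref{lem:prox}(b) completes the induction.

In the first case all leaves satisfy \eqref{eq:leaf}. In the second they do so once $S$ exceeds a constant depending on $M$. The finitely many earlier errors are uniformly bounded, since $\norm{x_{t+1}-x^*}\le(1+\eta_t)\norm{x_t-x^*}$.

Below, $K$ denotes factors of the form $C\log^C(2+S)$. The parent of a leaf is not a leaf, so every leaf $(B',X')$ has $B'X'^\nu\ge1/K$ and $1/B'\le KX_S^\nu$.

\emph{The error inside a tree.} Let $y$ be the end of the left child of a node $(B,X)$, and let $\mu=abB$ be the next step. The last leaf $(B',X')$ before $y$ satisfies $\norm{\nabla f(y)}\le X'/B'=X/(aB)$. With Lemma~\ref{lem:grad}, this gives
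\[
\norm{\nabla f(y)}\le KX_S^{1+\nu},\qquad\mu\norm{\nabla f(y)}\le X,\qquad\mu\norm{\nabla^2f(y)\nabla f(y)}\le KX/B'\le KX_S^{1+\nu}.
\]
By Taylor's formula, the gradient after the long step has norm at most $KX_S^{1+\nu}$. The same holds at $\bar x$, and hence, by Lemma~\ref{lem:grad}, at every iterate of the tree.

By Lemma~\ref{lem:prox}(c), the right child of $(B,X)$ starts within $5X$ of where its parent starts. As $X$ shrinks by the factor $b$ at each right child, all iterates lie within $KX_S$ of $\bar x$. Convexity now gives, for every iterate $x_T$ of the tree,
\[
f(x_T)-f^*\le f(\bar x)-f^*+KX_S^{2+\nu}\le K/S .
\]

\emph{The number of steps.} Since $a^\alpha+b^\beta\le1$, the sum of $B^\alpha X^{\beta-\alpha}$ over the leaves is at most its value $S^\alpha X_S^\beta$ at the root. A leaf has at most $KS^\eps B^\alpha X^{\beta-\alpha}$ steps; in the first case this follows from $B^\alpha X^{\beta-\alpha}=\sqrt B(BX^\nu)^\gamma$. It takes $O(1/X_S)$ trees to double the mass. Therefore
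\[
T\le KS^{\alpha+(1-\beta)/(2+\nu)+\eps}.
\]
The exponent $\alpha+(1-\beta)/(2+\nu)$ tends to $1/q_\nu$ as $\gamma\to\gamma_\nu$ in the first case, and equals $1/\bar q_\nu$ in the second. Since $\eps$ is arbitrary, both upper bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:known}(ii)}

Suppose $\R_T(M)\lesssim T^{-q}$ with $q>1$. Testing on $\frac c{1+S_T}\psi(4x-1)$ from $x_0=1$, with $c$ small, shows that $S_T\gtrsim T^q$. Testing on quadratics shows that $P(\lambda)=\prod_{t<n}(1-\eta_t\lambda)$ satisfies $\lambda P(\lambda)^2\lesssim1$ on $[0,1]$. Markov's inequality states that $\max|Q'|\le2(\deg Q)^2\max|Q|$ on $[0,1]$ for any polynomial $Q$. Applied to $\lambda P^2$, it gives $\max|P|\lesssim n$. Applied to $P$, it then gives the upper bound in
\begin{equation}\label{eq:mass}
n^q\lesssim S_n\lesssim n^3 .
\end{equation}
Call a power of two $n$ \emph{good} if $S_n\ge2S_{n/2}$. Between good values, $S_n/n$ does not increase along the powers of two. So by \eqref{eq:mass} there are infinitely many good values, and the one following $n$ is at most $n^{O(1)}$.

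\paragraph{Passing an overshoot forward.}
Fix $A\ge1$; in this subsection it will equal $1$. A \emph{link} is a convex $C^\infty$ function $F_i\ge0$ on $\mathbb R^2$ that vanishes at the origin, and whose Hessian has norm at most $1/3$ and H\"older constant at most $M/3$. An amplitude $X>0$ is \emph{available at time $j$} if there are $d\ge1$, $\ell\ge0$ and a sum of links $F(z)=\sum_{i<d}F_i(z_i,z_{i+1})$ such that, for GD on $F$ from $Ae_1$:
\begin{itemize}
\item the last coordinate is at most $\ell$ before time $j$, and equals $\ell+X$ at time $j$;
\item $F$ vanishes on the segment from $x_j$ to $x_j-Xe_d$.
\end{itemize}
The amplitude $A$ is available at time $0$. Raising $\ell$ shows that any smaller positive amplitude is available whenever $X$ is.

Adding $c\min\{X^2,X^{2+\nu}\}\psi(2(z_d-\ell)/X-1)$ to $F$ does not change $x_0,\dots,x_j$. The even links have a block diagonal Hessian, as do the odd links. So for small $c$ the sum is $1$-smooth, satisfies \eqref{eq:holder}, and is minimized at $0$. After rescaling,
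\begin{equation}\label{eq:wall}
A^2\R_j(MA^\nu)\gtrsim\min\{X^2,X^{2+\nu}\}\qquad\text{if $X$ is available at time $j$.}
\end{equation}

\begin{lemma}\label{lem:link}
For $0<\eps\le1/10$ there is $C_0\ge1$, independent of $A$, such that the following holds with $r(\phi)=C_0\max\{1,\phi\}^{\nu/(1+\nu)}$. Suppose $X$ is available at time $j\le t$, and $\phi>0$ satisfies
\[
S_t-S_j+\eps\eta_t+r(\phi)\le X\phi,\qquad\eta_t>r(\phi).
\]
Then $(\eta_t-r(\phi))/((1+\eps)\phi)$ is available at time $t+1$.
\end{lemma}

\begin{proof}
Let $\delta=\eps/10$, $\theta=1-\delta$ and $\Phi(y,w)=\sqrt{1+\psi(y)^2+\theta\psi(w)^2}-1$. This function is convex and vanishes on $(-\infty,-1]^2$. Its gradient has nonnegative entries and norm at most $1$, and its second and third derivatives are bounded. Choose $w_*\ge1/\delta$ so that $P_t=(1,w_*)$ satisfies $\norm{\nabla\Phi(P_t)-(0,1)}\le\delta$. For a large constant $N$ depending on $\delta$, put
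\[
\varrho=r(\phi)/N,\qquad g=\frac1{(1+3\delta)\phi},\qquad h_i=\eta_i/\varrho,\qquad s=\sum_{j\le i<t}h_i .
\]

On $[1,\infty)^2$, a step $h$ on $\Phi$ maps $(y,w)$ to $((1-\lambda)y,(1-\theta\lambda)w)$, where $\lambda=h/(1+\Phi(y,w))$. By the intermediate value theorem, every point of this quadrant has a preimage in it with $\lambda\in[0,1)$. So there is a trajectory $P_i=(y_i,w_i)$, $j\le i\le t$, with steps $h_i$, that ends at $P_t$. Along it $w_i/y_i$ is nondecreasing. We have $y_j\le1+s$, and the inequality $1-\theta\lambda\ge(1-\lambda)^\theta$ gives $w_*\le w_j\le w_*y_j^\theta$.

Let $\tan\varphi=\min\{\delta,w_j/y_j\}$, $u=(\cos\varphi,\sin\varphi)$ and $u^\perp=(\sin\varphi,-\cos\varphi)$. Add to $F$ the function
\[
F_d(z_d,z_{d+1})=\varrho g^2\,\Phi\Big(P_j+\frac{(z_d-\ell-X)u+z_{d+1}u^\perp}{\varrho g}\Big).
\]
Its Hessian is $O(1/\varrho)$, with H\"older constant $O(\varrho^{-1-\nu}g^{-\nu})$. Both are small enough when $C_0$ is large. In each of the two cases for $\varphi$, the bounds on $y_j$ and $w_j$ give
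\[
\max\Big\{\frac{y_j+1}{\cos\varphi},\frac{w_j+1}{\sin\varphi}\Big\}\le(1+3\delta)s+N\le\frac X{\varrho g}.
\]
Hence $F_d(z_d,0)=0$ for $z_d\le\ell$. So $F_d$ is a link, and it does not affect the run up to time $j$.

From time $j$ to time $t+1$, GD on $F_d$ follows $P_j,\dots,P_t$ and then $P_{t+1}=P_t-h_t\nabla\Phi(P_t)$. The coordinate $z_d$ decreases monotonically, by at most $g(S_t-S_j+2\delta\eta_t)\le X$ in total. So the old function $F$ and its gradient vanish throughout, and this is also the run on $F+F_d$.

Finally, $\ip{P_i,u^\perp}\le0$ for $j\le i\le t$, whereas $\ip{P_{t+1},u^\perp}\ge(1-2\delta)h_t-\norm{P_t}$. Since $h_t>N$, we also have $y_{t+1}\le-1$ and $w_{t+1}\le w_*-(1-\delta)h_t$. For $0\le\lambda\le(1-2\delta)(h_t-N)$, the point $P_{t+1}-\lambda u^\perp$ therefore lies in $(-\infty,-1]^2$ and has nonnegative inner product with $u^\perp$. Thus $\varrho g(1-2\delta)(h_t-N)$ is available at time $t+1$, and this is at least the stated amplitude.
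\end{proof}

\paragraph{A combinatorial inequality.}
In the next lemma, $X_k$ will be the amplitude created by a selected step, and $Y_k\phi_k$ will bound the mass between selected steps.

\begin{lemma}\label{lem:comb}
Let $0<\gamma<\gamma_\nu$, and let $\eps$ be small in terms of $\gamma$ and $\nu$. Let $\chi(y)=y^\beta+\omega y$ with $\omega\ge0$. Suppose the nonnegative numbers $X_0$ and $(Y_k,\phi_k,X_{k+1})_{k=0}^m$ satisfy $\omega X_k^{1-\beta}\le\eps$ for $1\le k\le m$, and
\begin{equation}\label{eq:con}
(X_j-2\eps X_{i+1})\phi_i\le\sum_{k=j}^iY_k\phi_k+(1+4\eps)\sum_{k=j}^{i-1}X_{k+1}\phi_k\qquad(0\le j\le i\le m).
\end{equation}
Then
\[
\sum_{k=0}^m\big[\chi(Y_k+2\eps X_{k+1})-\chi(2\eps X_{k+1})\big]\phi_k^\alpha\ge\big[\chi(X_0)-\chi(2\eps X_{m+1})\big]\phi_m^\alpha .
\]
\end{lemma}

\begin{proof}
For small $\eps$, all $a,b\in[0,1]$ with $a+b+(1+4\eps)ab\ge1$ satisfy
\begin{equation}\label{eq:robust}
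a^\alpha+b^\beta-5\sqrt\eps\,a^\alpha b^\beta\ge1 .
\end{equation}
Indeed, for $\eps\le1/100$ the left side is at least $a^\alpha/2+1-3a$, which suffices for small $a$. Small $b$ is handled in the same way, as $\beta<1$. Elsewhere the inequality is strict at $\eps=0$, because $\gamma<\gamma_\nu$, and compactness applies.

We use induction on $m$. We may assume $\phi_m=1$, and the case $m=0$ is immediate. If $\phi_k=0$ for some $k<m$, deleting the $k$th triple preserves the hypotheses and both sides of the conclusion, so induction applies.

Let $m=1$ and $\phi_0>0$. Then $y_k:=Y_k+2\eps X_{k+1}\ge X_k$ for $k=0,1$, and $X_0\le y_0\phi_0+y_1+(1+4\eps)X_1\phi_0$. We must deduce
\[
[\chi(y_0)-\chi(2\eps X_1)]\phi_0^\alpha+\chi(y_1)\ge\chi(X_0).
\]
This is clear if $y_1\ge X_0$. Otherwise rescale, adjusting $\omega$, so that $X_0=1$. By decreasing $\phi_0$ we may assume that $a:=y_0\phi_0\le1$. Put $b=y_1$, so $X_1\le b$ and $\phi_0\le a$. Then
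\[
y_0^\beta\phi_0^\alpha\ge a^\alpha,\qquad\omega(y_0\phi_0^\alpha+y_1-1)\ge-2\eps a^\alpha b^\beta,\qquad\chi(2\eps X_1)\phi_0^\alpha\le3\sqrt\eps\,a^\alpha b^\beta,
\]
and \eqref{eq:robust} finishes this case.

Let $m\ge2$. With the other variables fixed, \eqref{eq:con} defines a polyhedron of vectors $(\phi_0,\dots,\phi_{m-1})\ge0$. The sum to be bounded is concave and nondecreasing in this vector, so it suffices to treat a vertex. We may assume that all its coordinates are positive. Any tight constraint with $j=i$ then has zero normal vector. Since $m\ge2$, some constraint with $j<i$ and $(j,i)\ne(0,m)$ must be tight. Replace the triples $j,\dots,i$ by the single triple $(X_j-2\eps X_{i+1},\phi_i,X_{i+1})$. By tightness this triple is nonnegative and \eqref{eq:con} is preserved. By the induction hypothesis for the triples $j,\dots,i$, the sum does not increase. The induction hypothesis for the shortened sequence completes the proof.
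\end{proof}

\paragraph{Selecting the steps.}
Suppose the amplitude $1$ is available at time $j_0$. Let $j_0\le j_1<n$, and put $\sigma_0=S_{j_1}-S_{j_0}$ and $\sigma=S_n-S_{j_0}\ge1$. Assume that, for some $\bar X\in(0,1)$, no amplitude above $(1+\eps)^2\bar X$ is available at a time in $(j_1,n]$.

Start from $(v_0,X_0)=(S_{j_0},1)$ and scan $t=j_1,\dots,n-1$. Given the pairs $(v_j,X_j)_{j\le k}$, let $\phi(t)$ be the least $\phi>0$ such that
\[
S_t-v_j+\eps\eta_t+r(\phi)\le X_j\phi\qquad\text{for some }j\le k .
\]
The choice $j=0$ shows that $\phi(t)\lesssim\sigma$. Also, $\phi(t)$ is nondecreasing in $t$ while $k$ is fixed. If $S_{t+1}-v_k\ge r(\phi(t))$, select the step $t$ and set
\[
\phi_k=\phi(t),\qquad r_k=r(\phi_k),\qquad v_{k+1}=S_{t+1},\qquad X_{k+1}=\frac{(\eta_t-r_k)_+}{(1+4\eps)\phi_k}.
\]
By Lemma~\ref{lem:link} and induction, $(1+\eps)^2X_{k+1}$ is available at time $t+1$ if it is positive. Hence $X_{k+1}\le\bar X$.

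Suppose $m$ steps are selected. For $k<m$, define $Y_k$ by $Y_k\phi_k=3r_k+\sigma_0\mathbf 1_{k=0}$. The selected step $t$ satisfies $S_t-v_k\le r_k+\sigma_0\mathbf 1_{k=0}$ and $\eta_t\le r_k+(1+4\eps)X_{k+1}\phi_k$. With the minimality of $\phi_k$, these give, for all $j\le k$,
\[
v_{k+1}-v_k\le Y_k\phi_k+(1+4\eps)X_{k+1}\phi_k,\qquad X_j\phi_k\le v_k-v_j+Y_k\phi_k+2\eps X_{k+1}\phi_k .
\]
So \eqref{eq:con} holds for $i<m$. It also holds for $i=m$ if we set $\phi_m=\sigma$, $Y_m\phi_m=S_n-v_m$ and $2\eps X_{m+1}=\bar X$. The selection rule gives $Y_m\phi_m\le O(r(\sigma))+\sigma_0\mathbf 1_{m=0}$. Apply Lemma~\ref{lem:comb} with $\omega=\eps\bar X^{\beta-1}$. Since $\chi$ is subadditive,
\begin{equation}\label{eq:scan}
\sum_{k=0}^m\chi(Y_k)\phi_k^\alpha\ge(\chi(1)-\chi(\bar X))\,\sigma^\alpha .
\end{equation}

\paragraph{Conclusion.}
Take $A=1$, a large good $n$, $j_0=0$ and $j_1=n/2$. By \eqref{eq:wall} we may take $\bar X=Cn^{-q/(2+\nu)}$. Since $\sigma\ge2\sigma_0$ and $r$ is sublinear, $m\ge1$. We have $\sigma_0\le\phi_0\le\sigma_0+3r_0+2\eps\bar X\phi_0$, so $\phi_0=(1+o(1))\sigma_0$ and $Y_0=1+o(1)$. Thus the term $k=0$ in \eqref{eq:scan} is at most $(2^{-\alpha}+o(1))\chi(1)\sigma^\alpha$. As $\chi(\bar X)=o(\chi(1))$, the other terms sum to $\gtrsim\bar X^{\beta-1}S_n^\alpha$.

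For $1\le k<m$, the definition of $\phi_k$ gives $r_k\le\bar X\phi_k$ or $\phi_k\ge S_{n/2}$. In both cases $\phi_k\ge1$ and, by \eqref{eq:mass}, $Y_k\lesssim\bar X$. Therefore
\[
\chi(Y_k)\phi_k^\alpha\lesssim r_k^\beta\phi_k^{\alpha-\beta}\lesssim\sqrt{r_k}.
\]
In the same way, the term $k=m$ is $\lesssim\sqrt{r(S_n)}\lesssim n^{3/4}$.

It remains to count the $r_k$. By the extremal growth property of Chebyshev polynomials, $P(-1/\rho)\le e^{2n/\sqrt\rho}\max_{[0,1]}|P|$ for $\rho>0$. The steps between $v_k$ and $v_{k+1}$ have mass at least $r_k$, so they contribute a factor of at least $2$ to $P(-1/\rho)$ if $r_k\ge\rho$. The number of such $k$ is therefore $\lesssim n/\sqrt\rho+\log n$. Since $1\le r_k\lesssim n^{3/2}$, summing over dyadic $\rho$ gives $\sum_k\sqrt{r_k}\lesssim n\log n$. Altogether,
\[
n\log n\gtrsim\bar X^{\beta-1}S_n^\alpha\gtrsim n^{q(\alpha+(1-\beta)/(2+\nu))}.
\]
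Letting $n\to\infty$ and then $\gamma\uparrow\gamma_\nu$ gives $q\le q_\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}(ii)}

The idea is that \eqref{eq:holder} stops restricting the links once the amplitude is large, and that a sequence faster than $\bar q_\nu$ then makes the amplitude grow further.

Put $\kappa=q/(2+\nu)$. Since $q>\bar q_\nu$, we can fix $\alpha\in(1/2,1/p)$ with $\alpha(q-\kappa)+\kappa>1$. Take $\eps$ from the case $\nu=0$ of Lemma~\ref{lem:comb}, in which $\beta=\alpha$.

\begin{lemma}\label{lem:grow}
There is $C_1\ge1$, independent of $A$, such that the following holds. Suppose $X$ is available at time $j<j'$, and $\sigma=S_{j'}-S_j$ satisfies $C_1(j'-j)\le\sigma^\alpha$ and $C_1\sigma\le X$. Then $(1+\eps)X$ is available at some time in $(j,j']$.
\end{lemma}

\begin{proof}
Measure amplitudes in units of $X$, and $\phi$ in units of $1/X$. Lemma~\ref{lem:link} then holds with the constant function $r=C_0$ for all $\phi\le X$. Suppose the conclusion fails. Run the selection above with this $r$, with $j_0=j_1=j$, $n=j'$ and $\bar X=1/(1+\eps)$. It only uses values $\phi\le\sigma+C_0\le X$, so \eqref{eq:scan} holds. Each term on its left is $O(1)$, because $Y_k\le3$ and $Y_k\phi_k\le3C_0$. There are at most $j'-j+1$ terms, while the right side is $\gtrsim\sigma^\alpha$. This is impossible for large $C_1$.
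\end{proof}

Let $n$ be good and larger than a constant independent of $A$. We claim that if the amplitude $n^7$ is available at some time up to $n/2$, then $\exp(n^c)$ is available at some time in $(n/2,n]$, for a constant $c>0$.

By Theorem~\ref{thm:over} and \eqref{eq:mass}, all steps in $[n/2,n)$ are at most $h=CS_nn^{-\kappa}$, and $h\gtrsim n^{q-\kappa}$. Cut these steps into $\gtrsim n^\kappa$ consecutive pieces with masses in $[h,2h]$, discarding a remainder. Call a piece \emph{short} if it has at most $h^\alpha/(2C_1)$ steps. The number of other pieces is $\lesssim n^{1-\alpha(q-\kappa)}$. By the choice of $\alpha$, there are at least $n^{2c}$ consecutive short pieces, for some $c>0$.

The first of them contains a step larger than $2C_0$. Apply Lemma~\ref{lem:link} to this step with $\phi=3S_n/n^7\le1$. It makes available an amplitude $\gtrsim n^4$, which exceeds $C_1S_n$. Now apply Lemma~\ref{lem:grow} repeatedly, each time taking $j'$ to be the end of the next piece. Each application multiplies the amplitude by $1+\eps$ and advances by at most one piece. This proves the claim.

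The next good value $n'$ lies between $2n$ and $n^{O(1)}$, so $\exp(n^c)\ge n'^7$. Choose $A=n_0^7$ for one large good $n_0$. By induction, the claim then applies to every good $n\ge n_0$, and the available amplitudes are unbounded. By \eqref{eq:wall}, $\limsup_T\R_T(MA^\nu)=\infty$. \qed

\end{document}
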